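\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Gaussian discrepancy on every game tree]{The exact order of the Gaussian discrepancy in min-max statistics on every game tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a statistic built from nested maxima and minima, with each coordinate used once. We ask how far it can move when the covariances of a Gaussian input change entrywise by at most $\Delta$ and the mean stays fixed. For every such statistic, of any depth and shape, we show that the worst case has order $\kappa\sqrt{\Delta}$ up to universal constants, where $\kappa$ is an explicit combinatorial parameter of its tree. This holds for expectations and for couplings. The quantitative Sudakov-Fernique and Gordon inequalities correspond to depths one and two. The proof rewrites the statistic by a chaining argument before smoothing it, and constructs a matching pair of Gaussian vectors. We also obtain an upper bound for sums of independent vectors with finite third moments.
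\end{abstract}

\maketitle

\section{Main Result and Introduction}

Let $T$ be a finite rooted tree with leaf set $L$ and $N=|L|\ge2$. Suppose that each internal vertex $v$ has $m_v\ge2$ children and is labelled $\max$ or $\min$, and that the labels alternate along every branch. We call $T$ a \emph{game tree}. For $x\in\R^L$, place $x_a$ at the leaf $a$, evaluate upwards, and denote the value at the root by $f_T(x)$. Every formula in $\max$ and $\min$ that uses each variable once has this form. For random vectors $X,X'$ in $\R^L$, put
$$\Gamma=\operatorname{Cov}(X)-\operatorname{Cov}(X'),\qquad \Delta=\max_{a,b\in L}|\Gamma_{ab}|.$$
Let $D(T)$ be the smallest constant such that
$$|\E[f_T(X)]-\E[f_T(X')]|\le D(T)\sqrt{\Delta}$$
for all centered Gaussian $X,X'$. Our question is how $D(T)$ depends on the shape of $T$.

Comparisons of this kind begin with Sudakov \cite{Su} and Fernique \cite{Fe}, who ordered the expected maxima of two Gaussian vectors under a sign condition on their increments. Gordon \cite{Go1,Go2} and Kahane \cite{Ka} treated alternating minima and maxima, again under sign conditions. Chatterjee \cite{Ch} replaced the sign condition by an error term, and his result gives $D(T)\le2\sqrt{\log N}$ at depth one. At depth two, the main Gaussian estimate of Peccati and Turchi implies the following.

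\begin{theorem}[\cite{PT}]\label{PT}
For $n\times m$ Gaussian matrices $X,X'$ with the same mean,
$$\big|\E[\min_i\max_jX_{i,j}]-\E[\min_i\max_jX'_{i,j}]\big|\le2\sqrt{\Delta}\big(\sqrt{2\log n}+\sqrt{\log m}\big).$$
\end{theorem}

Chen, Chen and Wei \cite{CCW}, following Chernozhukov, Chetverikov and Kato \cite{CCK}, gave a coupling version for matrices with finite third moments. All these quantitative results replace each extremum by a log-sum-exp function, and Peccati and Turchi remark that their argument extends to tensors. Define the \emph{weight} of a leaf by
$$W_T(a)=\sum_{v\text{ above }a}w_v,\qquad w_v=\sqrt{\log m_v}.$$
On a general tree the same smoothing gives $D(T)\le C\max_aW_T(a)$. Combined with the formula balancing of Spira and Wegener \cite{Sp,We}, it gives $D(T)\le C\log N$. Neither bound has the right order for every tree. In the other direction, the sharpness examples for min-max statistics in \cite{PT} use a single maximum or minimum, and such examples cannot exceed the order $\sqrt{\log N}$. To our knowledge, the order of $D(T)$ for an arbitrary given tree has not been studied.

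The answer is expressed through restrictions. For a nonempty $S\subset L$, keep the vertices of $T$ on the paths from the root to $S$. Suppress the vertices left with one child, and then merge adjacent internal vertices with the same label. The resulting tree $T|S$, with leaf set $S$, is the \emph{restriction} of $T$ to $S$. Define
\begin{equation}\label{kappa}
\kappa(T)=\max_{\emptyset\ne S\subset L}\ \min_{a\in S}W_{T|S}(a).
\end{equation}

\begin{theorem}\label{main}
There are universal constants $c,C>0$ such that, for every game tree $T$ and $\kappa=\kappa(T)$,
$$c\,\kappa\le D(T)\le C\,\kappa.$$
Moreover, the same quantity governs couplings.
\begin{enumerate}
\item[(i)] Any Gaussian vectors $X,X'$ with the same mean can be coupled so that, for all $t\ge0$,
$$\PP\big(|f_T(X)-f_T(X')|>\sqrt{\Delta}\,(114\kappa+4t)\big)\le3e^{-t^2}.$$
\item[(ii)] For every $\delta>0$ there are Gaussian vectors $X,X'$ with the same mean and $\Delta\le\delta$ such that every coupling satisfies
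$$\PP\big(f_T(X)-f_T(X')\ge c\,\kappa\sqrt{\delta}\big)\ge1-2e^{-2\kappa^2}\ge\tfrac12.$$
\end{enumerate}
\end{theorem}

The definition \eqref{kappa} is modelled on the tree form of Talagrand's majorizing measure theorem \cite{Ta}, where one also looks for an embedded tree whose lightest branch is heavy. Here there is no metric, and the alternation of labels takes the place of the separation of scales. Our proof does not use that theorem.

Let $h(T)$ be the largest depth of a complete binary game tree that is a restriction of $T$.

\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}
\item[(a)] For the statistic $\min_{i_1}\max_{i_2}\min_{i_3}\cdots x_{i_1,\dots,i_d}$ of an $n_1\times\dots\times n_d$ tensor with all $n_k\ge2$, we have $D(T)\asymp\sum_{k=1}^d\sqrt{\log n_k}$, uniformly in $d$ and the $n_k$.
\item[(b)] For every game tree,
$$c\big(h(T)+\sqrt{\log N}\big)\le D(T)\le C\sqrt{h(T)\log N}.$$
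In particular, a class of game trees closed under restriction has the rate $D(T)=O(\sqrt{\log N})$ if and only if $h$ is bounded on it.
\end{enumerate}
\end{corollary}

\begin{remark}
Depth and degrees do not determine the order of $D(T)$. Let $f_0$ be a variable and let
$$f_d=\max\{\min(x,f_{d-1}),\ \min(x',f'_{d-1})\},$$
where $x,x'$ are new variables and $f'_{d-1}$ is a copy of $f_{d-1}$ on disjoint variables. This tree is binary and has depth $2d$. Each of its $\min$ vertices has at most one internal child. Restrictions inherit this property, so $h\le2$ and $D\asymp\sqrt d$. The complete binary tree of the same depth has $D\asymp d$. For both trees, $\log N$ and $\max_aW_T(a)$ have order $d$.
\end{remark}

The upper bound carries over to non-Gaussian sums.

\begin{theorem}\label{third}
Let $X=\sum_i\xi_i$ and $X'=\sum_i\xi'_i$ be finite sums of independent centered random vectors in $\R^L$, and suppose that $B=\sum_i\E[\|\xi_i\|_\infty^3]$ and $B'=\sum_i\E[\|\xi'_i\|_\infty^3]$ are finite. Then $X$ and $X'$ can be coupled so that
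$$\E|f_T(X)-f_T(X')|\le C\big(\kappa(T)\sqrt{\Delta}+\kappa(T)^{4/3}(B+B')^{1/3}\big).$$
\end{theorem}

The first term is optimal for every tree, because a centered Gaussian vector is such a sum with $B$ arbitrarily small. We do not claim that the second term is optimal.

\subsection{Notation}
The letters $c,C$ stand for positive universal constants, and $\asymp$ means equality up to such constants. Gaussian vectors may be degenerate. We put $y_+=\max(y,0)$ and $c_0=\sqrt{\log2}$. Restricting to two leaves shows that $\kappa(T)\ge c_0$. The subtree rooted at $v$ is $T_v$. We set $\epsilon_v=1$ at $\max$ vertices and $\epsilon_v=-1$ at $\min$ vertices. For distinct leaves, $\epsilon(a,b)$ is the sign of their lowest common ancestor, which is unchanged by restriction. For a smooth function $G$ on $\R^L$,
$$M_k(G)=\sup_x\sum_{a_1,\dots,a_k}|\partial_{a_1}\cdots\partial_{a_k}G(x)|.$$

\section{Proof of the main result}

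The proof has three steps. We first rewrite $f_T$ as a formula in which variables may repeat and every leaf has weight at most $40\kappa(T)$. We then smooth the new formula, which gives the upper bounds. Finally we build two Gaussian vectors on a restriction attaining \eqref{kappa}.

An \emph{expression} is a finite rooted tree whose internal vertices, called gates, are labelled $\max$ or $\min$, and whose leaves carry variables. Variables may repeat, labels need not alternate, and a gate may have one child. Weights are defined as for game trees. The \emph{cost} of an expression is the largest weight of a leaf.

We need two versions of $\kappa$. Say that $S\subset L$ has type $+$ if the root of $T|S$ is a $\max$ vertex and type $-$ if it is a $\min$ vertex. Singletons have both types. For a vertex $v$, let $k^{\pm}(v)$ be the maximum of $\min_{a\in S}W_{T|S}(a)$ over the sets $S$ of leaves of $T_v$ of type $\pm$. Both functions vanish at the leaves and are nondecreasing towards the root, where their maximum is $\kappa(T)$.

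A set of vertices is an \emph{antichain} if none of them lies above another. It is a \emph{max-family} if, in addition, any two have a $\max$ vertex as their lowest common ancestor. We define \emph{min-families} in the same way.

\begin{lemma}\label{family}
\leavevmode
\begin{enumerate}
\item[(a)] If $P$ is a max-family and $Q$ is a min-family in $T_v$, each with at least two elements, then
$$k^+(v)\ge\sqrt{\log|P|}+\min_{u\in P}k^-(u),\qquad k^-(v)\ge\sqrt{\log|Q|}+\min_{u\in Q}k^+(u).$$
\item[(b)] Every nonempty antichain $H$ contains a max-family $P$ and a min-family $Q$ with $|H|\le|P||Q|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each $u\in P$ choose a set $S_u$ of type $-$ attaining $k^-(u)$, and restrict $T$ to the union. All branching vertices above $P$ are $\max$ vertices, so they merge into one root. The root of each $T|S_u$ is a $\min$ vertex or a leaf, so it is not merged. Thus the new root has exactly $|P|$ children, with subtrees $T|S_u$. This proves the first inequality, and the second is symmetric.

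(b) This is a standard consequence of the perfection of cographs \cite{Se}. For a direct proof, suppose $|H|\ge2$ and split $H$ into parts $H_i$ according to the children of its lowest common ancestor. By symmetry, let that ancestor be a $\max$ vertex. Take $P_i,Q_i\subset H_i$ by induction. Then $P=\bigcup_iP_i$ and a largest $Q_i$ have the required properties.
\end{proof}

Call a game tree \emph{thin} if each $\min$ vertex has at most one internal child. A thin tree can be rewritten so that a prescribed small set of variables appears only near the root.

\begin{lemma}\label{thin}
Let $R$ be a thin game tree. Assign numbers $r(u)\ge c_0$ to its leaves so that
\begin{equation}\label{count}
|\{u:r(u)\le\rho\}|\le e^{5\rho^2}\qquad\text{for all }\rho>0.
\end{equation}
Then $f_R(y)$ has an expression in which every occurrence of $y_u$ has weight at most $20\,r(u)$.
\end{lemma}

\begin{proof}
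Call a vertex $z$ terminal if it is a leaf with a $\max$ parent, or a $\min$ vertex whose children are all leaves. For a leaf $u$, let $\alpha(u)$ be its parent if that parent is a $\min$ vertex, and let $\alpha(u)=u$ otherwise. Let $J(z)$ be the set of leaves $u$ for which $\alpha(u)$ lies on the path from the root to $z$, endpoints included. Then
\begin{equation}\label{dnf}
f_R(y)=\max_{z\text{ terminal}}\ \min_{u\in J(z)}y_u.
\end{equation}
This follows by induction from the bottom. At a $\max$ vertex we collect the terms of the children. At a $\min$ vertex we distribute the leaf children over the terms of the internal child, if there is one.

Fix a set $H$ of leaves, and call the sets $J(z)\cap H$ the traces on $H$. A nonempty trace is determined by the lowest vertex of $\alpha(H)$ on the path to $z$. Hence there are at most $|H|+1$ traces on $H$.

We now chain the terms of \eqref{dnf} through their traces. Put $H_{-1}=\emptyset$ and $H_j=\{u:r(u)\le2^j\}$ for $j\ge0$. For a trace $I$ on $H_j$, define
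$$g_{j,I}=\max_{z:\,J(z)\cap H_j=I}\ \min_{u\in J(z)\setminus H_j}y_u,$$
where an empty minimum is $+\infty$. Thus $g_{-1,\emptyset}=f_R$, and $g_{j,I}=+\infty$ as soon as $H_j$ contains all the leaves. By distributivity,
\begin{equation}\label{chain}
g_{j-1,I}=\max_{I'}\ \min\big(\{y_u:u\in I'\setminus I\}\cup\{g_{j,I'}\}\big),
\end{equation}
where $I'$ runs over the traces on $H_j$ with $I'\cap H_{j-1}=I$.

Expand $f_R$ by \eqref{chain} for $j=0,1,\dots$, until $H_j$ contains all the leaves. A gate created at stage $j$ has at most $|H_j|+1\le e^{6\cdot4^j}$ children, so it contributes at most $\sqrt6\,2^j$ to a weight. A variable $y_u$ with $u\in H_j\setminus H_{j-1}$ occurs only at stage $j$, below two gates from each of the stages $0,\dots,j$. Also $r(u)>2^{j-1}$, including when $j=0$, since $c_0>1/2$. The weight of such an occurrence is therefore at most
$$2\sqrt6\sum_{i=0}^j2^i<8\sqrt6\,r(u)<20\,r(u).$$

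It remains to remove the symbols $+\infty$. Replace by $+\infty$ any $\max$ gate with such an argument and any $\min$ gate with only such arguments, and drop these arguments from the other $\min$ gates. No weight increases, and the root survives because $f_R$ is finite.
\end{proof}

\begin{theorem}\label{rewrite}
For every game tree $T$, the function $f_T$ has an expression of cost at most $40\kappa(T)$.
\end{theorem}

\begin{proof}
Let $\Phi=k^++k^-$. We prove by induction that $f_{T_v}$ has an expression of cost at most $20\Phi(v)$. This is clear for a leaf. For internal $v$, write $p=k^+(v)$ and $q=k^-(v)$. Exchanging the roles of $\max$ and $\min$ if necessary, assume that $p\ge q$. Then $p\ge c_0$.

On each path from $v$ to a leaf, stop at the first vertex $u$ that is a leaf or satisfies $k^+(u)\le q-c_0$. The stopping vertices form an antichain $A$ strictly below $v$. Let $R$ be the tree $T_v$ cut at $A$, so that
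$$f_{T_v}=f_R\big((f_{T_u})_{u\in A}\big).$$
Every internal vertex of $R$ has $k^+>q-c_0$. If two of them were children of the same $\min$ vertex, Lemma \ref{family}(a) would give $k^-(v)>q$. Hence $R$ is thin.

For $u\in A$ put
$$r(u)=\Phi(v)-\Phi(u)=\big(p-k^+(u)\big)+\big(q-k^-(u)\big).$$
Both brackets are nonnegative. If $u$ is a leaf of $T$, then $r(u)=p+q$. Otherwise $r(u)\ge p-q+c_0$. In either case,
\begin{equation}\label{drop}
r(u)\ge\max(c_0,\,p-q).
\end{equation}

We verify \eqref{count}. Suppose that $H=\{u\in A:r(u)\le\rho\}$ is nonempty, so that $p-q\le\rho$ by \eqref{drop}. Every $u\in H$ satisfies $k^+(u)\ge p-\rho$ and $k^-(u)\ge q-\rho$. Take $P,Q\subset H$ from Lemma \ref{family}(b). If they have at least two elements, part (a) gives, respectively,
$$\sqrt{\log|P|}\le p-(q-\rho)\le2\rho,\qquad\sqrt{\log|Q|}\le q-(p-\rho)\le\rho.$$
The bounds $2\rho$ and $\rho$ are trivial for singletons. Thus $|H|\le|P||Q|\le e^{5\rho^2}$.

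Apply Lemma \ref{thin} to $R$, and substitute for each $y_u$ the expression for $f_{T_u}$ given by induction. Every resulting leaf has weight at most $20r(u)+20\Phi(u)=20\Phi(v)$. At the root, $\Phi\le2\kappa(T)$.
\end{proof}

We turn to the smoothing. The next lemma iterates the construction used in \cite{Ch,PT,CCW}, with a separate temperature at each gate.

\begin{lemma}\label{smooth}
Suppose that $f$ has an expression of cost at most $\gamma$. For every $\beta>0$ there is a smooth function $F$ with
$$\|F-f\|_\infty\le\gamma/\beta,\qquad M_1(F)\le1,\qquad M_2(F)\le2\beta\gamma,\qquad M_3(F)\le6\beta^2\gamma^2.$$
\end{lemma}

\begin{proof}
We use induction on the expression. Variables and gates with one child need no change. Suppose that the root has $m\ge2$ children, put $w=\sqrt{\log m}$, and replace the root by
$$\phi(y)=\frac1\lambda\log\sum_{i=1}^me^{\lambda y_i},$$
where $\lambda=\beta w$ for a $\max$ gate and $\lambda=-\beta w$ for a $\min$ gate. This changes the gate by at most $(\log m)/|\lambda|=w/\beta$. The numbers $\pi_i=\partial_i\phi$ form a probability vector, and $\partial_j\pi_i=\lambda(1_{\{i=j\}}\pi_i-\pi_i\pi_j)$. Hence $M_2(\phi)\le2\beta w$ and $M_3(\phi)\le6\beta^2w^2$.

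The children have cost at most $\gamma'=\gamma-w$. Let $F_1,\dots,F_m$ be their approximations and set $F=\phi(F_1,\dots,F_m)$. The error is at most $(\gamma'+w)/\beta$. The chain rule gives $M_1(F)\le1$ and
\begin{align*}
M_2(F)&\le2\beta\gamma'+2\beta w=2\beta\gamma,\\
M_3(F)&\le6\beta^2\gamma'^2+3(2\beta w)(2\beta\gamma')+6\beta^2w^2=6\beta^2\gamma^2.\qedhere
\end{align*}
\end{proof}

We use two known results. The first is the Gaussian interpolation formula, as used in \cite{Ch,PT}. The second is the superposition principle for Fokker-Planck equations.

\begin{lemma}\label{interp}
Let $X,X'$ be independent Gaussian vectors with mean $\mu$, and let $Z_t=\mu+\sqrt t\,(X-\mu)+\sqrt{1-t}\,(X'-\mu)$. If $G$ is smooth with bounded first and second derivatives, then for $0<t<1$,
$$\frac{d}{dt}\E[G(Z_t)]=\frac12\sum_{a,b}\Gamma_{ab}\,\E[\partial_a\partial_bG(Z_t)].$$
\end{lemma}

\begin{lemma}[Figalli \cite{Fi}, Theorem 2.6; see also \cite{Tr}]\label{super}
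Let $\eta$ and $\sigma^2\ge0$ be bounded Borel functions on $[0,1]\times\R$. Let $(\nu_t)_{t\in[0,1]}$ be a weakly continuous family of probability measures on $\R$ such that
$$\int g\,d\nu_t-\int g\,d\nu_0=\int_0^t\!\!\int\Big(\eta(s,\cdot)g'+\frac12\sigma^2(s,\cdot)g''\Big)d\nu_s\,ds$$
for all $t$ and all $g\in C_c^\infty(\R)$. Then there is a continuous process $(V_t)$ with marginals $\nu_t$ such that $V_t-V_0-\int_0^t\eta(s,V_s)\,ds$ is a martingale with quadratic variation $\int_0^t\sigma^2(s,V_s)\,ds$.
\end{lemma}

\begin{theorem}\label{upper}
Suppose that $f$ has an expression of cost at most $\gamma$, and let $X,X'$ be Gaussian with the same mean. Then $|\E[f(X)]-\E[f(X')]|\le2\sqrt2\,\gamma\sqrt\Delta$. Moreover, there is a coupling such that
$$\PP\big(|f(X)-f(X')|>\sqrt\Delta\,(2\sqrt2\,\gamma+4t)\big)\le3e^{-t^2}\qquad\text{for all }t\ge0.$$
\end{theorem}

\begin{proof}
We may assume $\Delta>0$. Take $F$ from Lemma \ref{smooth} with $\beta=\sqrt{2/\Delta}$. By Lemma \ref{interp}, the expectations differ by at most $2\gamma/\beta+\Delta\beta\gamma=2\sqrt2\,\gamma\sqrt\Delta$.

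For the coupling, let $\zeta$ be an independent standard normal variable and put $U_s=F(Z_s)+\sqrt{\Delta s}\,\zeta$. Apply Lemma \ref{interp} to the vectors $(X,\sqrt\Delta\,\zeta)$ and $(X',0)$. For $g\in C_c^\infty(\R)$ it gives
$$\frac{d}{ds}\E[g(U_s)]=\E\Big[\eta_sg'(U_s)+\frac12\sigma_s^2g''(U_s)\Big],$$
where
$$\eta_s=\frac12\sum_{a,b}\Gamma_{ab}\,\partial_a\partial_bF(Z_s),\qquad\sigma_s^2=\Delta+\sum_{a,b}\Gamma_{ab}\,\partial_aF(Z_s)\,\partial_bF(Z_s).$$
We have $|\eta_s|\le\Delta\beta\gamma$ and $0\le\sigma_s^2\le2\Delta$. As in Gy\"ongy's projection \cite{Gy}, replace these coefficients by their conditional expectations given $(s,U_s)$ under $ds\otimes\PP$. This preserves the bounds. Lemma \ref{super} now gives a process $V$ with the same one-dimensional marginals as $U$. The exponential inequality for continuous martingales yields
$$\PP\big(|V_1-V_0|>\Delta\beta\gamma+2\sqrt\Delta\,t\big)\le2e^{-t^2}.$$

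Given $V$, sample $X'$ conditionally on $F(X')=V_0$, and sample $(X,\zeta)$ conditionally on $F(X)+\sqrt\Delta\,\zeta=V_1$. In this coupling,
$$|f(X)-f(X')|\le2\gamma/\beta+|V_1-V_0|+\sqrt\Delta\,|\zeta|.$$
Since $\PP(|\zeta|>\sqrt2\,t)\le e^{-t^2}$, the result follows.
\end{proof}

We now prepare the lower bound. The following is the Gordon-Kahane comparison \cite{Go2,Ka} in the form that we need.

\begin{lemma}\label{gordon}
Let $X,X'$ be Gaussian with the same mean, and suppose that
\begin{equation}\label{sign}
\epsilon(a,b)\,(\Gamma_{aa}+\Gamma_{bb}-2\Gamma_{ab})\ge0\qquad\text{for all }a\ne b.
\end{equation}
Then $\E[f_T(X)]\ge\E[f_T(X')]$.
\end{lemma}

\begin{proof}
Fix all coordinates other than $x_a,x_b$. If $\epsilon(a,b)=1$, then $f_T$ is the maximum of a nondecreasing function of $x_a$ and a nondecreasing function of $x_b$, so it is submodular in $(x_a,x_b)$. If $\epsilon(a,b)=-1$, it is supermodular. A mollification $G$ of $f_T$ therefore satisfies $\epsilon(a,b)\partial_a\partial_bG\le0$. Adding a constant to every coordinate adds that constant to $G$, so $\sum_b\partial_a\partial_bG=0$. Consequently,
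$$\sum_{a,b}\Gamma_{ab}\,\partial_a\partial_bG=-\frac12\sum_{a\ne b}(\Gamma_{aa}+\Gamma_{bb}-2\Gamma_{ab})\,\partial_a\partial_bG\ge0.$$
Apply Lemma \ref{interp} and let $G$ tend to $f_T$ uniformly.
\end{proof}

For a random variable $V$ and a number $\ell$, write $V\succeq\ell$ if
$$\PP(V<\ell-x)\le e^{-x^2}\qquad\text{for all }x\ge0.$$
This implies $\E[V]\ge\ell-\sqrt\pi/2$. A \emph{paired Gaussian vector} of length $m$ consists of the first $m$ terms of $g_1,-g_1,g_2,-g_2,\dots$, where the $g_j$ are independent standard normal variables. The pairing lets a maximum gain from noise without worsening its lower tail, even when $m=2$.

\begin{lemma}\label{gate}
There is a universal $K$ with the following property. Let $m\ge2$ and $w=\sqrt{\log m}$. Let $V_1,\dots,V_m\succeq\ell$ be independent, and let $\zeta$ be a paired Gaussian vector independent of them. Then
$$\min_iV_i\succeq\ell-w,\qquad\max_i\,(V_i+K\zeta_i)\succeq\ell+6w.$$
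\end{lemma}

\begin{proof}
Take $\ell=0$. The first claim follows from the union bound, as $me^{-(w+x)^2}\le e^{-x^2}$.

For the second, let $x\ge0$ and $y=x-6w$. Conditioning on $\zeta$ and discarding an unpaired coordinate, we get
$$\PP\big(\max_i\,(V_i+K\zeta_i)<-y\big)\le q^{\lfloor m/2\rfloor},\qquad q=\E\big[e^{-(y+Kg)_+^2-(y-Kg)_+^2}\big],$$
with $g$ standard normal. If $x\ge24w$, then $y\ge3x/4$, and convexity gives $q\le e^{-2y^2}\le e^{-x^2}$.

If $x<24w$, we use $q\le q_m(K):=\E[e^{-(K|g|-6w)_+^2}]$. It suffices to arrange that
\begin{equation}\label{need}
q_m(K)^{\lfloor m/2\rfloor}\le e^{-(24w)^2}=m^{-576}.
\end{equation}
For $K\ge8$, the integrand defining $q_m(K)$ is at most $1/2$ on $\{|g|\ge w\}$. Thus
$$q_m(K)\le1-\tfrac12\PP(|g|\ge w)=1-m^{-1/2+o(1)}.$$
So there is a universal $m_0$ such that \eqref{need} holds for all $K\ge8$ and $m\ge m_0$. For each of the finitely many $m<m_0$, we have $q_m(K)\to0$ as $K\to\infty$. One value of $K$ therefore works for all $m$.
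\end{proof}

We shall add noise along the edges of the tree, as in the random games of \cite{DK,ARS}. One vector receives noise only below the $\max$ vertices, and the other only below the $\min$ vertices. Their covariances then nearly cancel, while their values move apart at every level. For a game tree $R$, put
$$\theta_a=\sum_{v\text{ above }a}\epsilon_vw_v.$$

\begin{theorem}\label{lower}
Let $R$ be a game tree and $\omega=\min_aW_R(a)$. There are centered Gaussian vectors $Y,Y'$, indexed by its leaves, whose covariance difference satisfies \eqref{sign} and $\Delta\le2K^2$, and such that for every $s\in[3,4]$,
$$f_R(Y-s\theta)\succeq2\omega,\qquad-f_R(Y'-s\theta)\succeq2\omega.$$
\end{theorem}

\begin{proof}
Independently for each internal vertex $v$, place the coordinates of a paired Gaussian vector $\zeta^v$ on the $m_v$ edges leading to its children. Let $Y_a$ be $K$ times the sum of the labels of the edges that leave $\max$ vertices on the path to $a$. Define $Y'_a$ in the same way with $\min$ vertices.

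Let $o$ be the root and $p(a)$ the parent of a leaf $a$. By alternation, the sum of the signs strictly above an internal vertex $v$ is $(\epsilon_o-\epsilon_v)/2$. Hence, for distinct leaves $a,b$ with lowest common ancestor $v$,
$$\frac{\Gamma_{aa}}{K^2}=\frac{\epsilon_o+\epsilon_{p(a)}}2,\qquad\frac{\Gamma_{ab}}{K^2}=\frac{\epsilon_o-\epsilon_v}2-\epsilon_v\tau.$$
Here $\tau=1$ if the paths to $a$ and $b$ leave $v$ along paired edges, and $\tau=0$ otherwise. This gives $\Delta\le2K^2$. It also gives \eqref{sign}, because
$$\frac{\epsilon_v(\Gamma_{aa}+\Gamma_{bb}-2\Gamma_{ab})}{K^2}=1+2\tau+\frac{\epsilon_v(\epsilon_{p(a)}+\epsilon_{p(b)})}2\ge0.$$

Set $V_a=0$ at the leaves. For a vertex $v$ with children $v_i$, set
$$V_v=\begin{cases}\max_i\,(V_{v_i}+K\zeta^v_i)-sw_v&\text{if }\epsilon_v=1,\\ \min_iV_{v_i}+sw_v&\text{if }\epsilon_v=-1.\end{cases}$$
Then $V_o=f_R(Y-s\theta)$. The $V_{v_i}$ are independent of each other and of $\zeta^v$. Since $6-s\ge2$ and $s-1\ge2$, Lemma \ref{gate} shows that $V_v\succeq\ell+2w_v$ whenever $V_{v_i}\succeq\ell$ for all $i$. Induction gives $V_o\succeq2\omega$.

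Finally, exchanging $\max$ and $\min$ replaces $f_R(x)$ by $-f_R(-x)$, $\theta$ by $-\theta$, and $Y$ by $Y'$. As $Y'$ is symmetric, the second claim follows from the first.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Theorems \ref{rewrite} and \ref{upper} give $D(T)\le80\sqrt2\,\kappa\le114\kappa$ and statement (i).

For the lower bounds, let $S$ attain \eqref{kappa}. Take $Y,Y',\theta\in\R^S$ from Theorem \ref{lower} for $R=T|S$, so that $\omega=\kappa$. For $b\notin S$ put $\chi_b=-\epsilon_v$, where $v$ is the lowest ancestor of $b$ with a descendant in $S$. Giving the leaves $b\notin S$ the values $\Lambda\chi_b$ makes them irrelevant:
\begin{equation}\label{neutral}
f_T(x,\Lambda\chi)=f_{T|S}(x)\qquad\text{if }x\in\R^S\text{ and }\|x\|_\infty\le\Lambda.
\end{equation}

To prove (ii), take $\Lambda>\kappa$ and
$$X=(Y-3\theta,\Lambda\chi),\qquad X'=(Y'-3\theta,\Lambda\chi).$$
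Truncation to $[-\Lambda,\Lambda]$ commutes with $\max$ and $\min$. So the two sides of \eqref{neutral} have the same truncation for every $x\in\R^S$. By Theorem \ref{lower}, each of the events $\{f_T(X)<\kappa/2\}$ and $\{f_T(X')>-\kappa/2\}$ then has probability at most $e^{-9\kappa^2/4}\le e^{-2\kappa^2}\le1/4$. Multiplying both vectors by $\sqrt{\delta/(2K^2)}$ proves (ii).

The lower bound on $D(T)$ requires centered vectors, so we randomize the mean. Let $\zeta$ be an independent standard normal variable and put
$$X=(Y-\zeta\theta,\Lambda\zeta\chi),\qquad X'=(Y'-\zeta\theta,\Lambda\zeta\chi).$$
These are centered Gaussian vectors with $\Delta\le2K^2$. For $s\ne0$, consider
$$\psi(s)=\lim_{\Lambda\to\infty}\E\big[f_T(Y-s\theta,\Lambda s\chi)-f_T(Y'-s\theta,\Lambda s\chi)\big].$$
The integrand is bounded in absolute value by $\|Y-Y'\|_\infty$, uniformly in $s$ and $\Lambda$. By induction on the tree, fixing the leaves outside $S$ to values $\pm\infty$ turns $f_T$ into an infinite constant or into $f_{T|S'}$ for some nonempty $S'\subset S$. In the first case the integrand vanishes for large $\Lambda$, so $\psi(s)=0$. In the second,
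$$\psi(s)=\E\big[f_{T|S'}(Y-s\theta)-f_{T|S'}(Y'-s\theta)\big]\ge0$$
by Lemma \ref{gordon}, since restriction preserves $\epsilon(a,b)$. If $s>0$, then $S'=S$ by \eqref{neutral}. For $s\in[3,4]$, Theorem \ref{lower} and $\kappa\ge c_0$ thus give $\psi(s)\ge4\kappa-\sqrt\pi\ge\kappa$. By dominated convergence,
$$\sqrt2\,K\,D(T)\ge\E[\psi(\zeta)]\ge\PP(3\le\zeta\le4)\,\kappa.$$
This completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) Every leaf has weight $\sum_k\sqrt{\log n_k}$. For the lower bound take $S=L$ in \eqref{kappa}. For the upper bound apply Theorem \ref{upper} to $T$ itself.

(b) Write $h=h(T)$. The definition of $\kappa$ gives $\kappa\ge c_0h$. Lemma \ref{family}, applied to the antichain $L$, gives $\kappa^2\ge\frac12\log N$.

For the upper bound, fix a restriction $T|S$. Starting at its root, keep at each vertex only two children with the fewest leaves below them. The binary tree so obtained has a leaf $a$ of depth at most $h$. Otherwise, choosing one leaf below each of its vertices of depth $h+1$ would give a complete binary restriction of that depth. A kept child of $v$ carries at most a fraction $1/(m_v-1)$ of the leaves below $v$, where degrees and leaves are counted in $T|S$. Hence $\prod_v(m_v-1)\le N$ along the path to $a$. Since $m_v\le2(m_v-1)$ and $2^h\le N$, we get $\sum_v\log m_v\le2\log N$. The Cauchy-Schwarz inequality gives $W_{T|S}(a)\le\sqrt{2h\log N}$, and so $\kappa\le\sqrt{2h\log N}$.

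Theorem \ref{main} now gives both inequalities. If $h$ is unbounded on a class closed under restriction, the class contains arbitrarily deep complete binary trees. For these, $D(T)\asymp\log N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{third}]
Let $Y$ be a centered Gaussian vector, independent of the $\xi_i$, with the covariance of $X$. Put $\gamma=40\kappa(T)\ge1$ and take $F$ from Lemma \ref{smooth}. Given a $1$-Lipschitz function $\varphi$ on $\R$, let $g$ be its convolution with the centered normal density of standard deviation $1/(\beta\gamma)$. Then $\|g-\varphi\|_\infty\le1/(\beta\gamma)$ and $\|g^{(k)}\|_\infty\le C(\beta\gamma)^{k-1}$ for $k=1,2,3$. Thus $G=g\circ F$ satisfies
$$\|G-\varphi\circ f_T\|_\infty\le2\gamma/\beta,\qquad M_3(G)\le C\beta^2\gamma^2.$$

We use the usual leave-one-out argument of Stein's method. Let $Z_t=\sqrt t\,X+\sqrt{1-t}\,Y$ and $\Sigma_i=\operatorname{Cov}(\xi_i)$. Gaussian integration by parts gives
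$$\frac{d}{dt}\E[G(Z_t)]=\frac12\sum_i\E\big[t^{-1/2}\langle\xi_i,\nabla G(Z_t)\rangle-\langle\Sigma_i,\nabla^2G(Z_t)\rangle\big].$$
Expand the $i$th summand around $Z_t-\sqrt t\,\xi_i$, which is independent of $\xi_i$. The gradient term has mean zero and the Hessian terms cancel in expectation. The remainder is at most
$$M_3(G)\Big(\tfrac12\E[\|\xi_i\|_\infty^3]+\E[\|\xi_i\|_\infty^2]\,\E[\|\xi_i\|_\infty]\Big)\le\tfrac32M_3(G)\,\E[\|\xi_i\|_\infty^3].$$
The case $B=0$ is trivial. Otherwise, choosing $\beta=(\gamma B)^{-1/3}$ yields
$$|\E[\varphi(f_T(X))]-\E[\varphi(f_T(Y))]|\le4\gamma/\beta+C\beta^2\gamma^2B\le C\gamma^{4/3}B^{1/3}.$$

By Kantorovich-Rubinstein duality, this bounds the $1$-Wasserstein distance between $f_T(X)$ and $f_T(Y)$. The same argument applies to $X'$ and its Gaussian counterpart $Y'$. Integrating Theorem \ref{main}(i) bounds the distance between $f_T(Y)$ and $f_T(Y')$ by $C\kappa(T)\sqrt\Delta$. Apply the triangle inequality, couple $f_T(X)$ and $f_T(X')$ optimally, and sample the two vectors conditionally on these values.
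\end{proof}

\section{Discussion}

We have determined, up to universal constants, the best constant in the quantitative Gordon inequality for each game tree. The lower bound also shows that the two intermediate steps lose only constant factors. By Theorem \ref{upper}, every expression for $f_T$ has cost at least $c\kappa(T)$, so Theorem \ref{rewrite} is optimal for every tree. Next, let $G$ be any smooth function with bounded first and second derivatives. Lemma \ref{interp} gives $D(T)\sqrt\delta\le2\|G-f_T\|_\infty+\delta M_2(G)/2$ for all $\delta>0$. Optimizing over $\delta$ and comparing with Lemma \ref{smooth}, we obtain
$$\inf_G\ \|G-f_T\|_\infty\,M_2(G)\asymp\kappa(T)^2,$$
where the infimum is over such functions at finite uniform distance from $f_T$.

Two questions remain open here. We do not know the best dependence on $T$ of the third-moment term in Theorem \ref{third}. Also, for formulas in which a variable occurs several times, our upper bounds still apply after duplicating coordinates, but the lower bound needs the freedom to choose each leaf separately. It would be interesting to find the quantity that replaces $\kappa$ for those formulas.

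\end{document}
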